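# Bagidis beyond the signal: the limit law of the ranks that carry only noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bagidis semimetric compares curves rank by rank, through the breakpoints and details of their bottom-up unbalanced Haar expansions. We ask what the ranks contain once the features of a curve have been used up. For a fixed step curve with $q\ge0$ jumps, observed at $N$ points in Gaussian white noise of variance $\sigma^2$, we obtain the joint limit law, as $N\to\infty$, of any fixed number of ranks after the $q$-th. This law does not depend on the curve, and the ranks come in pairs. The two breakpoints of a pair enclose a uniformly placed interval whose length is of order $\log N$. The first details of the pairs are asymptotically independent $N(0,\sigma^2)$ variables, as if the basis had not been selected from the data. The second details are of size $\sigma\sqrt{2\log N}$ and follow an extreme value law. Its centering differs from that of the exhaustive multiscale scan statistic only through a constant, which we express by the probability that the greedy algorithm locates a jump exactly. In the same model, we deduce the limiting distance between two records of one curve, a calibrated choice of the active ranks, and the null law of the stopping rule of bottom-up segmentation.

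*Keywords:* functional data, semimetric, unbalanced Haar wavelet, constrained Ward clustering, scan statistic, Poisson limit

## 1. Introduction

Nonparametric prediction from curves requires a semimetric that retains their informative features [1]. Timmermans, Delsol and von Sachs [2] showed that the Bagidis semimetric of [3] does this well when the features are sharp and misaligned. Each curve is expanded in its own basis, built by the greedy bottom-up transform of Fryzlewicz [4]. It is then summarized by a ranked list of breakpoints and details, its *signature*. The rate of convergence obtained in [2] deteriorates with the number of ranks in use, and the weights of the ranks are either given a decreasing profile or selected by cross-validation.

A curve with few features fills only a few ranks. What do the next ranks contain? The answer determines what a superfluous weight costs, and whether the end of the signal can be read from the signature itself.

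We answer this question for step curves in Gaussian white noise. One might expect a decreasing list of details, all inflated by the adaptive choice of the basis. Instead, the details alternate. Every second one is nearly as large as the largest standardized sum of the noise over all intervals. Those in between are asymptotically ordinary Gaussian variables. In particular, for pure noise, the uncorrected two-sample $z$-test between the last two blocks has asymptotically the nominal level. For unconstrained hierarchical clustering, such tests are known to fail badly [5].

The transform is also known as order-constrained Ward clustering [6, 7] and as backward change-point detection [8]. To our knowledge, no null limit law has been obtained under any of these names. Shin, Wu and Hao [8] simulate the null quantiles of the largest detail and extrapolate them in $\log N$. Fryzlewicz [9] proves consistency for a tail-greedy variant, which merges many pairs in each pass, and Maeng, Wang and Fryzlewicz [10] extend that approach to high dimension. The closest distributional results concern exhaustive searches, over intervals [11, 12, 13] or over pairs of adjacent intervals [14]. We borrow from that literature the idea of conditioning on a high exceedance. The new difficulty is to determine which exceedances survive a sequence of irreversible greedy merges.

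Section 2 recalls the transform and the scan statistic. Section 3 states the limit law and a comparison of its constant with that of the scan. Section 4 draws the statistical consequences. All proofs are in Appendix A.

## 2. Statistical framework

### 2.1. The bottom-up transform and the Bagidis semimetric

For a sequence $x$ and a finite interval of integers $I$, let $\bar x_I$ be the mean of $x$ on $I$, and let $Z_x(I)=\sqrt{|I|}\,\bar x_I$. For adjacent intervals, with $I$ to the left of $J$, put
$$D_x(I,J)=\sqrt{\frac{|I||J|}{|I|+|J|}}\;(\bar x_I-\bar x_J).$$
We call $|D_x(I,J)|$ the *contrast* of the pair.

The transform starts from the partition of $\{1,\dots,N\}$ into singletons. It repeatedly merges the two adjacent blocks with the smallest contrast, taking the leftmost pair in case of a tie. The merge that reduces $k+1$ blocks to $k$ has *rank* $k$. If it joins $I$ and $J$, its *breakpoint* is $b^k=\max I$ and its *detail* is $d^k=D_x(I,J)$. We also set $b^0=0$ and $d^0=\sqrt N\,\bar x$. Given weights $w_k\ge0$ and $\lambda\in[0,1]$, the semimetric of [2, 3] is
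$$d^B(\chi_1,\chi_2)=\sum_{k=0}^{N-1}w_k\Big(\lambda|b_1^k-b_2^k|^2+(1-\lambda)|d_1^k-d_2^k|^2\Big)^{1/2}.$$

We write $\mathcal P_t(x)$ for the first partition in the run whose contrasts all exceed $t$, or for the one-block partition if there is no earlier one. It is the output of bottom-up segmentation with threshold $t$, and it becomes coarser as $t$ increases. The *cuts* of a partition are its breakpoints: cut $k$ separates site $k$ from site $k+1$.

### 2.2. The exhaustive scan

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Put
$$u=u_N=\sqrt{2\log N}+\frac{\frac12\log\log N+\log(2/\sqrt\pi)}{\sqrt{2\log N}},\qquad\text{so that}\qquad 2Nu^2\bar\Phi(u)\to1 .\tag{2.1}$$
For $\mu>0$, define
$$p^*(\mu)=\exp\Big\{-2\sum_{k\ge1}\frac1k\Phi\Big(-\frac{\mu\sqrt k}2\Big)\Big\},\qquad \kappa^*=\int_0^\infty p^*(c^{-1/2})^2\,dc\approx0.43 .$$
In this notation, the theorem of Siegmund and Venkatraman [11] (see also [12]) states that, for independent standard normal $\varepsilon_i$ and every real $y$,
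$$P\Big(\max_{I\subset[1,N]}Z_\varepsilon(I)\le u+y/u\Big)\to\exp\big(-\tfrac12\kappa^*e^{-y}\big).\tag{2.2}$$
The factor $\frac12$ appears because this maximum is one-sided.

## 3. The main results

### 3.1. The limit law of the signature

**About the curve.** The function $f$ is a fixed left-continuous step function on $[0,1]$, with $q\ge0$ nonzero jumps at $0<\theta_1<\dots<\theta_q<1$. We put $e_j=\lfloor N\theta_j\rfloor$.

**About the record.** For a fixed $\sigma>0$ and independent standard normal $\varepsilon_i$, we observe
$$\chi(i)=f(i/N)+\sigma\varepsilon_i,\qquad i=1,\dots,N.\tag{3.1}$$

**About the constant.** Consider the two-sided sequence $\mu\mathbf 1_{i>0}+\varepsilon_i$, $i\in\mathbb Z$, with $\mu\neq0$. Lemma 8 shows that its partitions $\mathcal P_t$ have exactly one cut in common. Let $p(\mu)$ be the probability that this cut is $0$. The proof of Theorem 1 also shows that $p(\mu)=\lim_n P(b^1=n)$ for a record of length $2n$ with one jump of size $\sigma\mu$ in the middle. We define
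$$\kappa=\int_0^\infty p(c^{-1/2})^2\,dc ,$$
which is positive and finite by Theorem 2.

**About the limit variables.** The following five sequences are mutually independent, and the first four are i.i.d.:

- $U_k$ is uniform on $[0,1]$;
- $S_k$ is uniform on $\{-1,1\}$;
- $L_k$ has density $p(c^{-1/2})^2/\kappa$ on $(0,\infty)$;
- $G_k$ is standard normal;
- $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process.

We write "w.h.p." for "with probability tending to one".

**Theorem 1.** *Under (3.1), the following hold as $N\to\infty$.*

*(i) The breakpoints $b^1,\dots,b^q$ are, in some order, within $O_P(1)$ of $e_1,\dots,e_q$, and $|d^1|,\dots,|d^q|$ are of exact order $\sqrt N$ in probability.*

*(ii) For every fixed $K$, jointly in $k=1,\dots,K$,*
$$\left(\frac{b^{q+2k}}N,\ \ \frac{b^{q+2k-1}-b^{q+2k}}{u^2},\ \ \frac{d^{q+2k-1}}\sigma,\ \ u\Big(\frac{|d^{q+2k}|}\sigma-u\Big)\right)\Longrightarrow\Big(U_k,\ S_kL_k,\ G_k,\ \log\frac\kappa{\Gamma_k}\Big).$$
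*Moreover, w.h.p., $d^{q+2k-1}$ and $d^{q+2k}$ have opposite signs for each $k\le K$, and $\max_{k>q}|d^k|=|d^{q+2}|$.*

*(iii) For every real $y$, the number of cuts of $\mathcal P_{\sigma(u+y/u)}(\chi)$ converges in law to $q+2M$, where $M$ is Poisson with mean $\kappa e^{-y}$.*

Part (i) serves to identify where the noise ranks begin. The main content is in (ii) and (iii).

We outline the proof, with $\sigma=1$. An interval of length $cu^2$ on which $|Z_\varepsilon|$ is close to $u$ looks like a box of height $c^{-1/2}$ in fresh noise. The transform locates its two edges at a very early stage, and it finds both exactly with probability close to $p(c^{-1/2})^2$. An interval found in this way, which we call a *spike*, remains a block until the threshold reaches its value of $|Z_\varepsilon|$.

At thresholds near $u$, the spikes form a Poisson process and no other spurious cut survives. This last point needs an argument: adjacent intervals of comparable length with contrast above $u$ are more numerous than spikes, and they must be shown not to persist.

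Each spike then disappears in two steps. It is absorbed by one of its two long neighbours, which gives the large detail. These two neighbours merge immediately afterwards, which gives the Gaussian detail.

### 3.2. The constant of the greedy algorithm

The quantity $p^*(\mu)$ is the probability that maximum likelihood locates the jump of the two-sided sequence exactly. Thus $\kappa$ and $\kappa^*$ are the same functional of two different estimators.

**Theorem 2.** *For every $\mu>0$ we have $0<p(\mu)<p^*(\mu)$. Consequently $0<\kappa<\kappa^*<\infty$.*

The proof uses only a change of measure, the equivariance of both estimators under shifts, and one configuration on which they disagree.

## 4. Applications and discussions

### 4.1. The distance between two records of the same curve

Call $f$ *generic* if no tie occurs when its $q+1$ steps, weighted by their lengths, are merged greedily.

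**Corollary 3.** *Let $\chi_1,\chi_2$ be independent records (3.1) of the same generic $f$, and let the weights be fixed and zero beyond rank $q+2K$. If $K=0$, then $d^B(\chi_1,\chi_2)=O_P(1)$. In general,*
$$\frac{d^B(\chi_1,\chi_2)}{N}\Longrightarrow\sqrt\lambda\sum_{k=1}^K(w_{q+2k-1}+w_{q+2k})\,|U_k-U_k'|\qquad\text{if }\lambda>0,$$
$$\frac{d^B(\chi_1,\chi_2)}{\sigma u}\Longrightarrow2\sum_{k=1}^Kw_{q+2k}B_k\qquad\text{if }\lambda=0.$$
*Here $(U'_k)$ is an independent copy of $(U_k)$, and the $B_k$ are independent Bernoulli$(1/2)$ variables.*

*With the prior weights $w_0=0$, $w_k=\log(N+1-k)/\log(N+1)$ of [2] and with $\lambda>0$, independent records of any two step curves satisfy $d^B/N\to\infty$ in probability, whereas any fixed set of ranks contributes $O_P(N)$.*

The first limit does not involve $\sigma$. However small the fixed noise level, one superfluous rank adds a term of order $N$, the same order as a macroscopic shift of a jump. Under the prior weights, the share of the informative ranks tends to zero. This supports the preference of [2] for sparse weights and, on long series, for sliding windows.

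### 4.2. Choosing the active ranks

Let $\hat\sigma$ be a consistent estimator of $\sigma$, let $0<\alpha<1$, and put
$$\hat q=\min\big\{k\ge0:\ |d^{k+1}|\le\hat\sigma\,\Phi^{-1}(1-\alpha/2)\big\}.$$

**Corollary 4.** *Under (3.1), $P(\hat q=q+2k)\to(1-\alpha)\alpha^k$ for every $k\ge0$.*

Keeping the ranks until the first non-significant detail therefore selects exactly the informative ones with limiting probability $1-\alpha$. No correction for multiplicity or selection is needed, and $\kappa$ does not enter. For $q=0$, the $z$-test at rank 1 is asymptotically exact, while the same test at rank 2 rejects w.h.p.

### 4.3. Stopping the merges

**Corollary 5.** *Under (3.1), the partition $\mathcal P_{\sigma(u+y/u)}(\chi)$ has exactly $q$ cuts with probability tending to $\exp(-\kappa e^{-y})$, which exceeds $\exp(-\kappa^*e^{-y})$. At the universal threshold $\sigma\sqrt{2\log N}$, the number of cuts tends to infinity in probability. Finally,*
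$$\max_{I\subset[1,N]}|Z_\varepsilon(I)|-|d^{q+2}|/\sigma=O_P\big((\log N)^{-1/2}\big).$$

For $q=0$, this gives the limit of the distribution simulated in [8], and $\kappa^*$ provides an explicit, asymptotically conservative cutoff. The last statement says that the $N-1$ greedy merges reach the maximum over all intervals, up to the order of its own fluctuations.

## Conclusion

For a step curve in Gaussian white noise, the ranks that follow the jumps have a universal limit law, organized in pairs. Even ranks, counted from the last jump, carry the extremes of the noise. Odd ranks carry Gaussian details that are asymptotically unaffected by selection.

The results concern a fixed number of ranks and a fixed curve. They do not cover patterns of bounded width, such as those simulated in [2]. We give no rate of convergence, and we do not know $\kappa$ in closed form.

## Appendix A. Proofs

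We take $\sigma=1$. The letters $\xi$ and $\varepsilon$ denote i.i.d. standard normal sequences on $\mathbb Z$, and $C$ denotes constants that may change. The oscillation of $g$ is $\sup g-\inf g$. We often use that $D_x$ is unchanged when a constant is added to $x$, that
$$D_x(I,J)=\sqrt{\tfrac{|J|}{|I|+|J|}}\,Z_x(I)-\sqrt{\tfrac{|I|}{|I|+|J|}}\,Z_x(J),\tag{A.1}$$
and that $|D_x(I,J)|/|\bar x_I-\bar x_J|$ lies between $\sqrt{\ell/2}$ and $\sqrt\ell$, where $\ell=\min(|I|,|J|)$.

### A.1. Locality

Suppose that $a<b$ are cuts of $\mathcal P_t(x)$. The merges made inside $(a,b]$ before $\mathcal P_t$ is reached are greedy for the restriction $x|_{(a,b]}$. They have contrast at most $t$, and they leave all contrasts above $t$. Hence $\mathcal P_t(x)$ restricted to $(a,b]$ equals $\mathcal P_t(x|_{(a,b]})$.

Call a site $i$ a *$t$-barrier* if $\xi_i-\bar\xi_J>2t$ for every finite interval $J$ adjacent to $i$. Let $x=g+\xi$, where $g$ has oscillation at most $t/2$. The contrast of a $t$-barrier with any adjacent interval then exceeds $(3t/2)/\sqrt2>t$, so the barrier is a singleton block of $\mathcal P_t$. This gives the following property.

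> **(L)** Between two $t$-barriers, the cuts of $\mathcal P_{t'}(x|_V)$, for $t'\le t$, are the same for all intervals $V$ containing both barriers. They depend only on the values of $x$ between the barriers.

Say that $\xi$ is *$r$-regular at $e$* if $|D_\xi(I,J)|\le9\sqrt{\log s}$ whenever $s\ge r$ is an integer and one of $I,J$ is contained in $[e-s,e+s]$. Put $T(n)=(\log n)^{1/4}$.

**Lemma 6.** *(a) A given window of $n$ sites contains a $T(n)$-barrier with probability $1-O(n^{-50})$.*

*(b) The probability that $\xi$ is $r$-regular at $e$ tends to one as $r\to\infty$.*

*(c) Given a window of $n$ sites, the following holds with probability tending to one as $n\to\infty$. If a partition into intervals has $|D_\xi|>T(n)$ for all adjacent blocks inside the window, then some block meeting the window is longer than $\log^2n$.*

*Proof.* Write $t=T(n)$ and $m=\lceil\log^2n\rceil$.

(a) Except with probability $2n\sum_{\ell\ge m}e^{-\ell/2}$, every interval of length at least $m$ adjacent to a site of the window has mean at most $1\le t$. The window contains $\lfloor n/(2m+1)\rfloor$ disjoint stretches of $2m+1$ sites. In each stretch, independently, the central value exceeds $3t$ and all the others are at most $t$ with probability at least $\bar\Phi(3t)/2=n^{-o(1)}$. Such a centre is a $t$-barrier. Both failure probabilities are smaller than any power of $1/n$.

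(b) Except with probability $\sum_{s\ge r}2(2s+1)^2s^{-8}$, we have $|Z_\xi(I)|\le4\sqrt{\log s}$ for all $s\ge r$ and all $I\subset[e-s,e+s]$. For such an $I$ and an adjacent $J$ of length $b$, (A.1) bounds the contrast by
$$4\sqrt{\log s}+4\min\big(1,\sqrt{3s/b}\big)\sqrt{\log(s+b)}\le8\sqrt{\log4s}.$$
This is at most $9\sqrt{\log s}$ when $r$ is large.

(c) If there is no such block, the window contains at least $n/m-3$ pairs of adjacent intervals with lengths at most $m$ and $|D_\xi|>t$. The expected number of these pairs is at most $2nm^2e^{-t^2/2}=o(n/m)$. Markov's inequality concludes. ∎

By (a) and the Borel–Cantelli lemma, there are almost surely barriers of every level arbitrarily far on both sides. If $x=g+\xi$ on $\mathbb Z$ with $g$ bounded, (L) therefore defines $\mathcal P_t(x)$ as the local limit of $\mathcal P_t(x|_V)$ as $V\uparrow\mathbb Z$.

### A.2. The transform near a jump

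The first lemma is deterministic. It shows that a jump is not lost once long blocks have formed on both sides of it.

**Lemma 7.** *Given $0<\alpha\le\beta$, the following holds for all large $r$. Let $x=g+\xi$ on a finite interval, where $g$ has oscillation at most $\beta$. Assume that the jumps of $g$ have absolute size at least $\alpha$ and lie at distance at least $\Delta\ge4r^3$ from each other and from the ends. Assume that $\xi$ is $r$-regular at each jump.*

*Suppose that, for some $t_0$ and each jump, $\mathcal P_{t_0}(x)$ has a cut within distance $r$ of the jump and none at a distance in $(r,r^3]$. Then, for every $t\le\alpha\sqrt\Delta/3$, the partition $\mathcal P_t(x)$ has a cut within distance $r$ of each jump.*

*Proof.* Consider the first merge that leaves some jump $e$ without a cut within distance $r$. Let it join $I$ and $J$, and put $\ell=\min(|I|,|J|)\ge r^3-r$. Before this merge every jump still has a nearby cut. So, except at $2r$ sites in each block, $g$ takes on $I$ its value to the left of $e$, and on $J$ its value to the right of $e$. Hence $|\bar g_I-\bar g_J|\ge0.9\alpha$, and regularity gives
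$$|D_x(I,J)|\ge0.9\alpha\sqrt{\ell/2}-9\sqrt{\log2\ell}>\alpha\sqrt\ell/2 .$$
If $\ell\ge\Delta/2$, this exceeds $\alpha\sqrt\Delta/3$, so the merge occurs after $\mathcal P_t$, as required.

Suppose that $\ell<\Delta/2$ and, by symmetry, that $|J|=\ell$. Then $J$ ends more than $r$ sites before the next jump or the end of the interval, and it has a right neighbour $J^+$. Let $\gamma$ be the value of $g$ to the right of $e$. The block $J$ has at most $r$ sites where $g\ne\gamma$. The block $J^+$ either has none, or has at most $r$ and is of length at least $r^3$. By (A.1) applied to $g-\gamma$,
$$|D_g(J,J^+)|\le\frac{2r\beta}{\sqrt{r^3-r}}\le1 .$$
Therefore $|D_x(J,J^+)|\le1+9\sqrt{\log2\ell}<\alpha\sqrt\ell/2$. This contradicts the greedy choice of $(I,J)$. ∎

**Lemma 8.** *Let $\mu\ne0$ and $x_i=\mu\mathbf 1_{i>0}+\xi_i$ for $i\in\mathbb Z$. Almost surely, exactly one cut $\hat\tau(x)$ belongs to $\mathcal P_t(x)$ for all $t$.*

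*Proof.* Take $\mu>0$, write $g=\mu\mathbf 1_{i>0}$, and let $\rho$ be a large integer. With probability tending to one as $\rho\to\infty$, the following hold:

- $\xi$ is $\rho$-regular at $0$;
- each of the four windows $\pm(\rho,2\rho]$ and $\pm(3\rho,4\rho]$ contains a $T(\rho)$-barrier;
- Lemma 6(c) applies to the windows $\pm(2\rho,3\rho]$.

On this event, $\mathcal P_{T(\rho)}(x)$ has blocks $B_-\subset[-4\rho,-\rho)$ and $B_+\subset(\rho,4\rho]$, both longer than $\log^2\rho$. Put $r=\rho^3$ and $t_0=1+9\sqrt{\log r^3}$.

In a run on a large finite interval, consider the merge of a block $I\supset B_-$ with a block $J\supset B_+$. Its cut $k$ satisfies $|k|\le4\rho$. If $k\ge0$, then $\bar g_J=\mu$ and $\bar g_I\le4\mu/5$. The case $k<0$ is symmetric. With $\ell=\min(|I|,|J|)>\log^2\rho$, the contrast is at least
$$\frac\mu5\sqrt{\ell/2}-9\sqrt{\log(4\rho+\ell)},$$
which exceeds $t_0$ for large $\rho$. Hence $\mathcal P_{t_0}(x)$ has a cut in $[-4\rho,4\rho]$.

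Suppose that it also has a cut $k$ with $r<k\le r^3$. The block to the left of $k$ lies in $[-4\rho,r^3]$. Either it has no site $i\le0$, or it has at most $4\rho$ such sites and is longer than $\rho^3$. So $|D_g|\le4\mu\rho^{-1/2}\le1$ at $k$, and the contrast at $k$ is at most $t_0$. This is impossible. Cuts with $-r^3\le k<-r$ are excluded in the same way.

Lemma 7, applied on larger and larger intervals, now shows that every $\mathcal P_t(x)$ has a cut in $[-r,r]$. These finite sets of cuts decrease with $t$, so they have a common element.

Finally, suppose that two cuts belong to all the partitions, and take $s\ge\rho$ such that both lie in $[-s,s]$. At every level, the block to the right of the left one is contained in $[-s,s]$. The contrast at that cut is then at most $9\sqrt{\log s}+\mu\sqrt{2s+1}$ for all $t$, which is absurd. Letting $\rho\to\infty$ completes the proof. ∎

The map $\hat\tau$ commutes with shifts. It is unchanged by adding a constant to $x$ or by changing its sign. In particular $p(-\mu)=p(\mu)$.

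**Lemma 9.** *For each $n$, let $x_n=g_n+\xi$ on a finite interval. Assume that $g_n$ has $q$ jumps, at deterministic cuts $e_1,\dots,e_q$ depending on $n$, whose distances from each other and from the ends are at least $\Delta_n$. The jump sizes may depend on $\xi$, and they converge in probability to nonzero constants $\mu_1,\dots,\mu_q$. Put*
$$\hat e_j=\hat\tau\big((\mu_j\mathbf 1_{i>e_j}+\xi_i)_{i\in\mathbb Z}\big).$$
*Let $t_n,s_n\to\infty$ with $t_n=o(\sqrt{\Delta_n})$ and $\log s_n=o(t_n^2)$.*

*Then, w.h.p., the cuts of $\mathcal P_{t_n}(x_n)$ within distance $s_n$ of a jump are exactly $\hat e_1,\dots,\hat e_q$. The variables $\hat e_j-e_j$ are asymptotically independent.*

*Proof.* Put $\alpha=\frac12\min|\mu_j|$ and $\beta=2\sum|\mu_j|$, and fix $\eta>0$. Choose $r$ large, then $t_0\ge2\beta$, and then $h$, so that with probability at least $1-\eta$ the following hold for every $j$:

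- $\xi$ is $r$-regular at $e_j$, and $|\hat e_j-e_j|\le r$;
- $\hat e_j$ is the only cut within distance $r^3$ of $e_j$ in the level-$t_0$ partition of the two-sided sequence;
- there are $t_0$-barriers on both sides of $e_j$, at distances between $2r^3$ and $h$.

By stationarity, these choices do not depend on $n$.

On the window $[e_j-h,e_j+h]$, the sequence $x_n$ differs from the two-sided sequence by a constant and a step of height $o_P(1)$. On $\mathbb R^{2h+1}$, the map $\mathcal P_{t_0}$ is locally constant outside finitely many hyperplanes, namely those on which two contrasts coincide or one equals $t_0$. So the two sequences have w.h.p. the same level-$t_0$ partition on the window.

By (L), outside a further event of probability $o(1)$, $\hat e_j$ is the only cut of $\mathcal P_{t_0}(x_n)$ within distance $r^3$ of $e_j$. By Lemma 7, it is still a cut of $\mathcal P_{t_n}(x_n)$.

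Consider any other cut of $\mathcal P_{t_n}(x_n)$ within distance $s_n$ of some $e_j$. Its two blocks are separated by no $\hat e_i$, so $g_n$ is constant on their union except at $2r$ sites. One of the blocks lies between the cut and $\hat e_j$. The contrast is therefore at most $2\beta\sqrt{2r}+9\sqrt{\log s_n}<t_n$, a contradiction.

Lastly, outside an event of probability $\eta$, the $\hat e_j$ coincide with functions of the noise in disjoint windows. As $\eta$ is arbitrary, both claims follow. ∎

### A.3. Proof of Theorem 2

Let $P_k$ be the law of $(\mu\mathbf 1_{i>k}+\xi_i)_{i\in\mathbb Z}$, and let $\Lambda_k=dP_k/dP_0$. Then
$$\log\Lambda_k=-\mu\sum_{i=1}^k\Big(x_i-\frac\mu2\Big)\quad(k>0),\qquad\log\Lambda_k=\mu\sum_{i=k+1}^0\Big(x_i-\frac\mu2\Big)\quad(k<0).$$
Under $P_0$, these are two independent random walks with $N(-\mu^2/2,\mu^2)$ steps. The maximizer $\tau^*$ of $\Lambda_k$ is almost surely unique, and it commutes with shifts.

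A random walk $(X_k)$ with negative drift and continuous steps stays negative with probability $\exp\{-\sum_k k^{-1}P(X_k>0)\}$ [15, XII.7]. Hence $P_0(\tau^*=0)=p^*(\mu)>0$.

By equivariance,
$$P_0(\hat\tau=0,\ \tau^*=-k)=P_k(\hat\tau=k,\ \tau^*=0)=E_0[\Lambda_k;\ \hat\tau=k,\ \tau^*=0].$$
Summing over $k$ gives
$$p(\mu)=E_0[\Lambda_{\hat\tau};\ \tau^*=0].$$
On $\{\tau^*=0\}$ we have $0<\Lambda_{\hat\tau}\le1$, with equality only if $\hat\tau=0$. It remains to show that $P_0(\tau^*=0,\ \hat\tau\ne0)>0$.

Consider the event on which
$$\bar x_{[-j,-1]}<\frac\mu4\ \text{ and }\ \bar x_{[2,j+1]}>\frac{3\mu}4\ \text{ for all }j\ge1,\qquad\frac{7\mu}{16}<x_0<\frac\mu2<x_1<\frac{9\mu}{16}.$$
It has positive probability, and it implies $\tau^*=0$. On it, the contrast between $\{0\}$ and $\{1\}$ is below $\mu/(8\sqrt2)$. The contrast of either singleton with any adjacent interval on its outer side exceeds $3\mu/(16\sqrt2)$. So the two singletons merge with each other, before level $\mu$, and $\hat\tau\ne0$.

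Finally, for $\mu\le1$,
$$\sum_{k\ge1}\frac1k\Phi\Big(-\frac{\mu\sqrt k}2\Big)\ge\sum_{k\le\mu^{-2}}\frac1k\Big(\frac12-\frac{\mu\sqrt k}4\Big)\ge\log\frac1\mu-\frac12 .$$
Thus $p^*(\mu)\le e\mu^2$, and $\kappa^*<\infty$. ∎

### A.4. Proof of Theorem 1

Put
$$W=\lfloor N^{1/10}\rfloor,\qquad T=T(W)\asymp\sqrt u,\qquad R=\lfloor e^{\sqrt u}\rfloor .$$
Thus $R$ exceeds every power of $u$, while $R=o(W)$ and $\log R=o(T^2)$. Divide $[1,N]$ into $Q$ *cells* of length $\lfloor\sqrt N\rfloor$ and a shorter remainder. Fix $A\ge2$ and $y\in\mathbb R$, and put $v=u+y/u$. We use the following terms.

- An interval $I$ is *high* if $|Z_\varepsilon(I)|>v-1/u$. An adjacent pair is *high* if $|D_\varepsilon|>v-1/u$.
- A pair is *balanced* if the ratio of its longer to its shorter length is at most $u^6$.
- An interval is *admissible* if its length is in $[u^2/A,Au^2]$ and it lies in a cell $H$, at distance more than $3W$ from the ends of $H$.
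- An admissible interval is a *spike* if it is a block of $\mathcal P_T(\varepsilon|_H)$. It is *clean* if $\mathcal P_T(\varepsilon|_H)$ has exactly two cuts within distance $R$ of its edges.

By (2.1), a given interval or pair is high with probability $O(1/(Nu^2))$.

**Lemma 10.** *Outside an event of probability $C/A+o(1)$, where $C$ depends only on $y$, the following hold in $[1,N]$.*

*(a) $|Z_\varepsilon(I)|\le2u$ for all $I$.*

*(b) Every high interval is admissible and at distance more than $3W$ from the jumps.*

*(c) In every high balanced pair, both intervals have length at most $u^{46}$, and neither contains $1$ or $N$.*

*(d) There are no four consecutive intervals of lengths at most $u^{46}$ whose first two and last two form high pairs.*

*Proof.* Statements (a) and (d) follow from union bounds, using for (d) the independence of disjoint pairs.

For the others we use an inequality of Talagrand [16, Theorem 2.4]; see also [17, Proposition A.2.7]. Suppose that a finite set of unit vectors can be covered by $(K_0/\eta)^\nu$ balls of radius $\eta$ for all $0<\eta<1$, where $K_0>1$ and $\nu\ge1$. Then
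$$P\big(\max_\psi\langle\psi,\varepsilon\rangle\ge z\big)\le(C_\nu K_0z)^\nu\,\bar\Phi(z)\qquad\text{for }z\ge1+\sqrt\nu .$$
For intervals of length at least $\ell$, moving the endpoints by at most $\delta\ell$ changes the unit vectors that define $Z$ and $D$ by at most $C\sqrt\delta$.

(b) Consider the intervals with length in $[\ell,2\ell)$ and left end in a given window of length $\ell$. We may take $\nu=4$ and $K_0=C$, so one of them is high with probability at most $Cu^4\bar\Phi(u)$. Summing over the $O(N/\ell)$ windows and over dyadic $\ell\ge Au^2/2$ gives $C/A$.

Intervals shorter than $u^2/A$ contribute $C/A$ by a union bound. Among the remaining lengths, only $O(N^{3/5})$ starting points violate (b), and they contribute $o(1)$.

(c) Consider the balanced pairs with shorter length in $[\ell,2\ell)$ and cut in a given window of length $\ell$. Their three endpoints range over $O(u^{12}\delta^{-3})$ boxes of side $\delta\ell$. We may thus take $\nu=6$ and $K_0=Cu^2$, and one of them is high with probability at most $Cu^{18}\bar\Phi(u)$. The sum over windows and dyadic $\ell\ge u^{40}/2$ is $o(1)$.

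Hence the shorter length is at most $u^{40}$, and the longer at most $u^{46}$. Only $O(u^{92})$ such pairs contain $1$ or $N$, and a union bound excludes them. ∎

**Lemma 11.** *W.h.p., every high admissible interval is clean. Moreover, the points*
$$\Big(\frac{\min I}N,\ \operatorname{sign}Z_\varepsilon(I),\ \frac{|I|}{u^2},\ u\big(|Z_\varepsilon(I)|-u\big)\Big),\qquad I\text{ a high spike},$$
*converge in law to a Poisson process on $[0,1]\times\{-1,1\}\times[1/A,A]\times(y-1,\infty)$ with intensity*
$$\Pi=ds\otimes\tfrac12(\delta_{-1}+\delta_1)\otimes p(c^{-1/2})^2dc\otimes e^{-z}dz .$$
*The convergence is joint with that of $N^{-1/2}\sum_{i\le Ns}\varepsilon_i$ to an independent Brownian motion $\mathbb B$.*

*Proof.* Let $I$ be admissible, with length $m$ such that $m/u^2\to c$. Given $Z_\varepsilon(I)=\pm(u+z/u)$, the noise has the law of
$$\xi+\big(\pm(u+z/u)m^{-1/2}-\bar\xi_I\big)\mathbf 1_I .$$
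The height of this box converges in probability to $\pm c^{-1/2}$. Lemma 9 applies in the cell, with $\Delta_n=m$, $t_n=T$ and $s_n=R$. So the conditional probability that $I$ is clean tends to $1$, and the conditional probability that it is a spike tends to $p(c^{-1/2})^2$.

The density of $u(|Z_\varepsilon(I)|-u)$ at $z>y-1$ is $(1+o(1))e^{-z}/(Nu^2)$, and it is bounded by $Ce^{-z}/(Nu^2)$. Sum over the $N(1+o(1))$ positions and over the lengths. By dominated convergence, the expected number of high admissible intervals that are not clean tends to $0$. In the same way, $E\sum_{\text{points}}h\to\int h\,d\Pi$ for every bounded continuous $h$.

Let $n_H$ be the number of points in the cell $H$. The expected number of high admissible intervals in $H$ is $O(1/Q)$. Distinct spikes are disjoint, and disjoint intervals are high independently. Hence
$$En_H=O(1/Q),\qquad En_H(n_H-1)=O(1/Q^2).$$

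For a step function $\varphi$ and a real bounded continuous $h$, put
$$Y_H=N^{-1/2}\sum_{i\in H}\varphi(i/N)\varepsilon_i,\qquad X_H=\sum_{\text{points in }H}h .$$
Since $Y_H$ is centered Gaussian with variance $O(1/Q)$,
$$E\big[|e^{\mathrm iY_H}-1|;\ n_H\ge1\big]\le Q^{-1/4}En_H+2P(|Y_H|>Q^{-1/4})=o(1/Q).$$
It follows that, uniformly in $H$,
$$Ee^{\mathrm i(Y_H+X_H)}=1-\tfrac12\operatorname{Var}Y_H+E\sum_{\text{points in }H}(e^{\mathrm ih}-1)+o(1/Q).$$
The cells are independent, so the product of these expectations converges to
$$\exp\Big\{-\tfrac12\int\varphi^2+\int(e^{\mathrm ih}-1)\,d\Pi\Big\}.$$
Together with the tightness in Donsker's theorem, this proves the joint convergence. ∎

Define $\hat e_1,\dots,\hat e_q$ by Lemma 9 for the record $\chi$, so that $\hat e_j=e_j+O_P(1)$. They divide $[1,N]$ into *segments*. On a given segment, $\gamma$ denotes the value taken by $f(i/N)$ at all but $O_P(1)$ sites.

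**Lemma 12.** *With probability at least $1-C/A-o(1)$, the cuts of $\mathcal P_v(\chi)$ are exactly the $\hat e_j$ and the edges of the spikes with $|Z_\varepsilon|>v$, and these spikes are blocks of $\mathcal P_v(\chi)$.*

*Proof.* We work on the event of Lemma 10 and discard further events of probability $o(1)$.

*Step 1: the jumps.* Apply Lemma 9 with $s_n=R$, once with $t_n=v$ and once with $t_n=T$. The $\hat e_j$ are cuts of $\mathcal P_v(\chi)$, and $\mathcal P_T(\chi)$ has no other cut within distance $R$ of a jump. From level $T$ on, a block adjacent to some $\hat e_j$ thus has length at least $R/2$, and no other block contains a site where $f(i/N)\ne\gamma$.

Consequently, between levels $T$ and $v$, we have $D_\chi=D_\varepsilon+O_P(R^{-1/2})$ uniformly over adjacent blocks of one segment. If such a pair is unbalanced and $I$ is its shorter block, (A.1) and Lemma 10(a) give, uniformly,
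$$|D_\chi|=|Z_\varepsilon(I)|+O_P(u^{-2}).\tag{A.2}$$

*Step 2: the spikes persist.* By Lemma 6(a), every window of $W$ sites in $[1,N]$ contains a $T$-barrier. By (L) and Lemma 10(b), the partitions $\mathcal P_T(\chi)$ and $\mathcal P_T(\varepsilon|_H)$ have the same cuts within distance $W$ of any high interval in the cell $H$.

Every high interval is clean, by Lemma 11. So a high spike is a block of $\mathcal P_T(\chi)$ whose two neighbours have length at least $R$. As long as the spike remains a block, its neighbours can only grow, and (A.2) applies to both.

By Lemma 11, no spike has $|Z_\varepsilon|$ within $u^{-3/2}$ of $v$. Hence a high spike is a block of $\mathcal P_v(\chi)$ if and only if $|Z_\varepsilon|>v$.

*Step 3: there are no other cuts.* Let $(I,J)$ be adjacent blocks of $\mathcal P_v(\chi)$ in one segment.

Suppose first that the pair is unbalanced. By (A.2), its shorter block is high, hence clean. The edges of that block are cuts of $\mathcal P_T(\chi)$, and by cleanness there is no cut between them. It is therefore a high spike, and both of its neighbours have length at least $R$.

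Suppose now that the pair is balanced. It is high by Step 1. By Lemma 10(c), both lengths are at most $u^{46}$, and neither block touches an end of its segment. Let $I^-$ and $J^+$ be the outer neighbours.

If $(I^-,I)$ were unbalanced, its shorter block would have two neighbours of length at least $R$. That block cannot be $I^-$, since $|I|<R$. It cannot be $I$, since $|J|<R$. So $(I^-,I)$ is balanced, and so is $(J,J^+)$ for the same reason. Both pairs are high, and by Lemma 10(c) all four lengths are at most $u^{46}$. This contradicts Lemma 10(d). ∎

We can now follow the run to its end. Work on the event of Lemma 12. Let $I_1,\dots,I_M$ be the spikes of $\mathcal P_v(\chi)$, in decreasing order of $|Z_\varepsilon|$, with lengths $m_k$ and signs $s_k=\operatorname{sign}Z_\varepsilon(I_k)$.

By Lemma 11, $M$ is asymptotically Poisson with mean $\kappa_Ae^{-y}$, where $\kappa_A=\int_{1/A}^Ap(c^{-1/2})^2dc$. The limiting positions $U_k$ of the spikes are distinct and avoid $0,\theta_1,\dots,\theta_q,1$. The gaps between the values $u|Z_\varepsilon(I_k)|$ are bounded away from zero in probability.

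Call a *plateau* any union of consecutive blocks of $\mathcal P_v(\chi)$ in one segment, other than a single spike. Plateaus have length of order $N$ in probability. The partial sums of $\varepsilon$ are uniformly $O_P(\sqrt N)$, so every plateau $F$ satisfies $\bar\chi_F-\gamma=O_P(N^{-1/2})$. Three kinds of contrast can therefore occur:

- between two plateaus across some $\hat e_j$, the contrast is of order $\sqrt N$;
- between two plateaus of one segment, it is $O_P(1)$;
- between a spike $I_k$ and a plateau $F$, it is
$$|Z_\varepsilon(I_k)|-s_k\sqrt{m_k}\,(\bar\chi_F-\gamma)+O_P(u^3/N).\tag{A.3}$$

The last two terms of (A.3) are $o_P(1/u)$. So, w.h.p., the next merge joins $I_M$ to one of its neighbours. This makes two plateaus of one segment adjacent, and they merge next. The same then happens to $I_{M-1},\dots,I_1$ in turn.

The edges of $I_k$ thus receive the ranks $q+2k$ and $q+2k-1$, and $|d^{q+2k}|=|Z_\varepsilon(I_k)|+o_P(1/u)$. All merges before $\mathcal P_v$ have contrast at most $v$. Hence $|d^{q+2}|=\max_{k>q}|d^k|$ w.h.p. when $M\ge1$.

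Let $F_k^-$ and $F_k^+$ be the neighbours of $I_k$ just before it is absorbed. After rescaling by $N$, they converge to the intervals that extend from $U_k$ to the nearest points of
$$\{0,1,\theta_1,\dots,\theta_q,U_1,\dots,U_{k-1}\}.$$
Let $\psi_k$ be the unit-norm unbalanced Haar function that is positive on the left interval and negative on the right one. By Lemma 11,
$$d^{q+2k-1}\Longrightarrow G_k=\int\psi_k\,d\mathbb B ,$$
jointly with the points. Given the Poisson process, the $\psi_k$ are orthonormal and $\mathbb B$ is a Brownian motion. So the $G_k$ are i.i.d. standard normal and independent of that process.

The variable $\sqrt N(\bar\chi_{F_k^-}-\bar\chi_{F_k^+})$ converges, jointly, to a positive multiple of $G_k$. By (A.3), w.h.p. the spike is absorbed to the left exactly when $s_kd^{q+2k-1}>0$. There are two cases:

- if it is absorbed to the left, then $b^{q+2k-1}-b^{q+2k}=m_k$ and $d^{q+2k}$ has sign $-s_k$;
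- if it is absorbed to the right, then $b^{q+2k-1}-b^{q+2k}=-m_k$ and $d^{q+2k}$ has sign $s_k$.

In both cases the two details have opposite signs. The sign $S_k$ of the difference of breakpoints is, in the limit, $s_k\operatorname{sign}G_k$. It is uniform and independent of the other variables, because $s_k$ is.

The ordered heights of the Poisson process are $\log(\kappa_A/\Gamma_k)$, and its other coordinates are i.i.d. marks. We have thus obtained (ii) on $\{M\ge K\}$, and (iii), with lengths restricted to $[1/A,A]$ and with an error probability $C/A+o(1)$. Letting $A\to\infty$ proves (iii). Letting then $y\to-\infty$, so that $P(M\ge K)\to1$, proves (ii).

It remains to prove (i). After these $2M$ merges the cuts are $\hat e_1,\dots,\hat e_q$, which receive the ranks $1,\dots,q$. For unions of segments, $D_\chi$ equals $\sqrt N$ times the corresponding quantity for the steps of $f$, plus $O_P(1)$. So the last $q$ merges follow w.h.p. an order that is greedy for $f$.

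Such an order never creates two neighbours with equal means. Indeed, suppose that this first happens when $I$ and $J$ are merged, with a neighbour $I'$ of $I$, and take the common mean to be $0$. Then $\bar f_I\ne0$ and
$$D_f(I',I)^2<|I|\bar f_I^{\,2}\le|I|\bar f_I^{\,2}+|J|\bar f_J^{\,2}=D_f(I,J)^2,$$
contrary to greediness. Hence $|d^1|,\dots,|d^q|$ are of order $\sqrt N$. This proves (i).

For $q=1$ we have also shown that $b^1=\hat e_1$ w.h.p., which gives the description of $p(\mu)$ in Section 3.1. ∎

### A.5. Proofs of the corollaries

*Corollary 3.* For generic $f$, the last $q$ merges occur w.h.p. in the same order in both records. By the end of the preceding proof, the ranks $0,\dots,q$ then contribute $O_P(1)$.

Each later fixed rank has a detail of size $O_P(u)=o_P(N)$, so the limit for $\lambda>0$ follows from Theorem 1(ii). For $\lambda=0$, the ranks $q+2k-1$ contribute $O_P(1)$. At rank $q+2k$, the difference of details has absolute value $2u(1+o_P(1))$ if the signs differ, and $o_P(1)$ otherwise. These signs are asymptotically independent and uniform.

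The prior weights tend to $1$ at each fixed positive rank. Retaining every second rank beyond the jumps of both curves bounds $d^B/N$ from below by a variable that converges in law to $\sqrt\lambda\sum_{k\le K}|U_k-U_k'|$. Since $K$ is arbitrary, $d^B/N\to\infty$ in probability. A single rank contributes $O_P(N)$, because its details are $O_P(\sqrt N)$. ∎

*Corollary 4.* The details of ranks $1,\dots,q$ and of ranks $q+2k$, $k\ge1$, diverge in absolute value. Those of ranks $q+2k-1$ pass the test asymptotically independently, each with probability $\alpha$. ∎

*Corollary 5.* The first claim follows from Theorems 1(iii) and 2. For every fixed $y$, we eventually have $\sqrt{2\log N}\le u+y/u$. The second claim follows by monotonicity of $\mathcal P_t$, on letting $y\to-\infty$. The third follows from Theorem 1(ii) and from (2.2) applied to $\varepsilon$ and $-\varepsilon$. ∎
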